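# The Principal-Angle Threshold of k-Factorization Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Factorization Subspace Clustering (k-FSC) clusters $n$ points from $k$ subspaces of dimension $d$ by a group-sparse matrix factorization. Its main theorem (Fan, KDD 2021) asserts that every optimal factorization clusters correctly, however much $d$ is overestimated. This paper shows that the assertion is false, even for two independent planes, and establishes when it holds for random points on fixed subspaces. Let $\theta$ be the smallest principal angle between the subspaces, and let $\kappa$ be $n$ divided by the smallest cluster size. Given enough points, with high probability every global minimizer recovers all labels and all subspaces exactly, for every overestimate of $d$, provided that
$$d\sin^2\theta\gtrsim\min\{k\kappa,\ \kappa+(\kappa d)^{1/3}\}.$$
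For $k\ge3$ and small angles, this condition is optimal up to a constant when $d\le\kappa^2$ and when $d$ is large. For equal cluster sizes and the column-norm constraint used in practice, it is optimal up to a factor $O(\log^3k)$ for every $d$.

**Keywords:** Subspace clustering; Matrix factorization; Group sparsity; Exact recovery

## 1 Introduction

Many subspace clustering methods build an $n\times n$ affinity matrix and then partition a graph [2, 3], which is expensive when $n$ is large. Fan [1] proposed k-FSC to avoid both steps. The method writes the data as a dictionary with $k$ blocks times a group-sparse coefficient matrix, and labels each point by the block it uses. Theorem 1 of [1] states that the labels of an optimal factorization are correct whenever each block has at least $d$ columns. The appeal of this statement is that $d$ need not be known.

That theorem has no condition on the angles between the subspaces or on the relative cluster sizes, and its proof has two gaps. First, Lemma 1 of [1] presupposes that each point lies in the range of a single block. Second, Lemma 2 of [1] improves a block for one point while ignoring the other points that use it. The gaps cannot be filled, because it can be cheaper to share blocks among clusters. To our knowledge, no other recovery theorem for k-FSC is available, and the conclusion of [1] lists sufficient conditions for success as future work.

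This paper makes three contributions.

**(1)** It disproves Theorem 1 of [1] by an example in which optimal solutions exist and all of them are wrong.

**(2)** It proves exact recovery at every global minimizer of the unchanged model, for all block widths $\hat d\ge d$ at once. The subspaces may be dependent, their angles may tend to zero, and the incoherence constraint of [1] may be dropped.

**(3)** It constructs arrangements showing that each term of the angle condition is needed.

Section 2 states the recovery theorem and Section 3 its converse. Section 4 compares them with earlier results, and Section 5 concludes. All proofs are in the appendices.

## 2 Exact recovery by k-FSC

**Notation.** $[k]$: $\{1,\dots,k\}$. $\|\cdot\|$: Euclidean norm. $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$: spectral, Frobenius and nuclear norms. $\|\cdot\|_{2,1}$: sum of the column norms. $A^\dagger$: Moore–Penrose inverse. $H^\circ=H-(\operatorname{tr}H/d)I$: traceless part of a $d\times d$ matrix. $(\cdot)_+$: positive part. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

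Let $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$. Write $D=[D^{(1)},\dots,D^{(k)}]$ with $D^{(j)}\in\mathbb R^{m\times\hat d}$, and split the rows of $C$ accordingly into $C^{(1)},\dots,C^{(k)}$. Let $\mathbb S_D$ be the set of such $D$ whose columns have norm at most one, and let
$$\mathbb S_D^+=\{D\in\mathbb S_D:\ \|D^{(l)\dagger}D^{(j)}\|_2<1\ \text{ for all } l\ne j\}.$$
For $\mathbb S\in\{\mathbb S_D,\mathbb S_D^+\}$, the k-FSC model is
$$\operatorname*{minimize}_{D\in\mathbb S,\ C}\ \sum_{j=1}^k\|C^{(j)}\|_{2,1}\quad\text{subject to}\quad DC=X.\tag{1}$$
The theory in [1] uses $\mathbb S_D^+$, whereas its algorithms use $\mathbb S_D$. We call a feasible pair *correct* if, after a permutation of the blocks, $C^{(j)}_{:i}\ne0$ exactly when $x_i$ belongs to cluster $j$.

Theorem 1 of [1] assumes that each cluster consists of more than $d$ points of a $d$-dimensional proper subspace, all having nonzero coordinates in an orthonormal basis of that subspace. It claims that every optimal solution over $\mathbb S_D^+$ is correct when $\hat d\ge d$.

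**Proposition 1.** *(a) For every $\theta\in(0,\pi/2)$ there are two independent planes in $\mathbb R^4$, with both principal angles equal to $\theta$, and eight points satisfying these assumptions, with the following property. For every $\hat d\ge2$ and either choice of $\mathbb S$, problem (1) attains its minimum, and every optimal solution mislabels half of the points. For $\hat d=2$, optimal solutions still exist, and none is correct, after any sufficiently small perturbation of the points within their planes.*

*(b) If the spans of two clusters intersect nontrivially, no feasible pair with $D\in\mathbb S_D^+$ is correct.*

By (b), the smallest principal angle must be positive. We ask how large it must be under the standard semi-random model [2].

**Assumption 1.** *Let $k,d\ge2$ and $\theta\in(0,\pi/2]$. The subspaces $\mathcal S_1,\dots,\mathcal S_k\subset\mathbb R^m$ have orthonormal bases $U_a\in\mathbb R^{m\times d}$ with $\|U_a^\top U_b\|_2\le\cos\theta$ for $a\ne b$. The set $[n]$ is partitioned into clusters $\mathcal C_a$ of sizes $n_a$. For $i\in\mathcal C_a$ we have $x_i=U_az_i$, where the $z_i$ are independent and uniform on the unit sphere of $\mathbb R^d$.*

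Define
$$n_{\min}=\min_an_a,\qquad \kappa=n/n_{\min}\ge k,\qquad \Delta_*=\min\{k\kappa,\ \kappa+(\kappa d)^{1/3}\}.$$

**Theorem 1.** *There are absolute constants $K,c>0$ with the following property. Suppose that Assumption 1 holds and*
$$d\sin^2\theta\ge K\Delta_*,\qquad n_{\min}\ge\frac{Kk\kappa^2\,d\log d}{\sin^4\theta}.\tag{2}$$
*Then, with probability at least $1-\exp(-c\,n_{\min}\sin^2\theta/(\kappa d))$, the following hold for all $\hat d\ge d$.*

*(a) Problem (1) attains its minimum, and it has the same optimal solutions over $\mathbb S_D$ as over $\mathbb S_D^+$.*

*(b) Every optimal solution is correct, and the block used by cluster $a$ has column space exactly $\mathcal S_a$.*

Condition (2) involves neither $m$ nor $\hat d$. Every optimal block has rank $d$, so the model also finds the dimension. Part (a) explains, for the noiseless model, the observation in [1] that the constraint $\mathbb S_D^+$ tends to hold without being imposed. For fixed $\kappa$ and $\theta$, order $d\log d$ points suffice. For a fixed angle, the number of equally sized clusters may be proportional to $d$.

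The proof views the blocks as $k$ ellipsoids and the cost of a point as the gauge of their convex hull. A random walk shows that each ellipsoid can lower the mean cost of a cluster by a fraction $O(1/d)$ at most, and by much less if it is nearly round. A cluster with no ellipsoid of its own pays an extra fraction of order $\sin^2\theta$. Comparing the two effects places every minimizer near the true dictionary, and a local inequality then gives exact equality.

## 3 Sharpness of the angle condition

**Theorem 2.** *There are absolute constants $K,c>0$ with the following property. Let $k\ge3$, $d\ge2$, $0<\sin^2\theta\le c$, and fix cluster sizes with $n_{\min}\ge Kd^3$. Suppose that one of the following holds.*

*(a) $d\sin^2\theta\le c\kappa$, and $\mathbb S$ is either set.*

*(b) $d\sin^2\theta\le ck\kappa$, $d\ge k^{12}\kappa^4$, and $\mathbb S$ is either set. If $k\ge16$, at least four clusters have size $n_{\min}$.*

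*(c) $d\sin^2\theta\le c\Delta_*/\log^3k$, all clusters have the same size, and $\mathbb S=\mathbb S_D$.*

*Then there are subspaces as in Assumption 1 such that, with probability at least $1-3k\exp(-cn_{\min}/d^2)$ and for all $\hat d\ge d$, the objective of every correct feasible pair is at least $1+c/d$ times the infimum of (1).*

More data therefore cannot repair the failure. Table 1 summarizes both theorems for equal cluster sizes.

**Table 1.** The threshold for $\kappa=k\ge3$.

| Range of $d$ | Sufficient order of $\sin^2\theta$ | Necessary up to |
|---|---|---|
| $k\ll d\le k^2$ | $k/d$ | a constant |
| $k^2\le d\le k^5$ | $k^{1/3}/d^{2/3}$ | $O(\log^3k)$, for $\mathbb S_D$ |
| $k^5\le d\le k^{16}$ | $k^2/d$ | $O(\log^3k)$, for $\mathbb S_D$ |
| $d\ge k^{16}$ | $k^2/d$ | a constant |

## 4 Connection with previous work

The closest work is [1], from which the model is taken. Correct block supports for a *given* dictionary are studied in [4]. In (1) the dictionary is optimized too, and this is the source of both the counterexamples and the difficulty.

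Global minimizers of residual-based objectives were analyzed by Lerman and Zhang [5], with outliers, and by Liu, Wang and Balzano [6], with noise. Both fit subspaces of the true dimension. A residual alone cannot identify the clusters once $\hat d\ge2d$, since one block can then contain two subspaces.

The semi-random guarantees in [2, 3] require the normalized affinity $\|U_a^\top U_b\|_F/\sqrt d$ to decay with $n$. The K-subspaces analysis of Wang et al. [7] requires it to be at most $1/2$. Theorem 1 allows affinity $1-O(k\kappa/d)$. Those results cover intersecting subspaces and efficient algorithms, however, so Theorem 1 does not subsume them.

For $\ell_1$ dictionary learning with normalized atoms, [8] proves local identifiability and [9] proves uniqueness among sharp local minima. Global identifiability is obtained in [10, 11] by introducing a matrix volume into the objective. Theorem 1 is global, needs no such term, and allows arbitrarily many surplus columns.

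The walk in Lemma 3 adapts the idea of Lovett and Meka [12] of freezing a constraint when it becomes tight. Here the frozen quantities are the martingale parts of quadratic forms. The function $\psi$ in Appendix C is Huber's loss, and Lemma 5 rests on the standard variational form of the group norm.

## 5 Conclusion

The unconditional guarantee claimed for k-FSC is false. Its insensitivity to $\hat d$ does hold above an explicit angle threshold, which depends on the number and the balance of the clusters. The results concern global minimizers of the noiseless model, and do not show that an alternating algorithm finds one. Noise, the sharp threshold for $k=2$, and the remaining gaps between Theorems 1 and 2 are left open.

## A Reformulation by ellipsoids

Call a matrix *admissible* if it is positive semidefinite with trace at most $d$. For $D\in\mathbb S_D$, the matrices $A_j=(d/\hat d)D^{(j)}D^{(j)\top}$ are admissible. Conversely, every admissible tuple $A=(A_1,\dots,A_k)$ with ranks at most $\hat d$ arises in this way. Indeed, take any factors with $\hat d$ columns and equalize the column norms of each by an orthogonal matrix on the right.

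Define the sublinear function
$$\rho(x)=\min\Big\{\sum_j\|c_j\|:\ x=\sum_jA_j^{1/2}c_j\Big\},\qquad\text{and put}\qquad \mathcal F(A)=\sum_i\rho(x_i),$$
with $\min\emptyset=\infty$. By polar decomposition, the minimum of (1) over $C$ is $\sqrt{d/\hat d}\,\mathcal F(A)$, and
$$\|D^{(l)\dagger}D^{(j)}\|_2=\|(A_l^{1/2})^\dagger A_j^{1/2}\|_2.$$
Every representation $x=\sum_jA_j^{1/2}c_j$ and every vector $\nu$ satisfy
$$\langle x,\nu\rangle\le\sum_j\|c_j\|\,(\nu^\top A_j\nu)^{1/2}.\tag{3}$$
From now on, $\delta=\sin^2\theta$ and $\Delta=d\delta$.

## B Proof for Proposition 1

(a) Put $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$. The planes are $\mathbb R^2\otimes(\alpha,\sigma\beta)$ for $\sigma=\pm1$. The points are $\pm x_{i\sigma}$, where $x_{i\sigma}=e_i\otimes(\alpha,\sigma\beta)$ and $i=1,2$. Their coordinates are nonzero in the bases induced by $(e_1\pm e_2)/\sqrt2$.

The vectors $\nu_{i\sigma}=e_i\otimes(1,\sigma)/\sqrt2$ are orthonormal, and $\langle x_{i\sigma},\nu_{i\sigma}\rangle=b:=(\alpha+\beta)/\sqrt2$. Let $h_{i\sigma}^2=\max_j\nu_{i\sigma}^\top A_j\nu_{i\sigma}$. Then $\sum h_{i\sigma}^2\le\operatorname{tr}A_1+\operatorname{tr}A_2\le4$. By (3) and Jensen's inequality,
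$$\mathcal F(A)\ge2b\sum h_{i\sigma}^{-1}\ge8b.$$
The rank-two matrices $A_i=\frac2{\alpha+\beta}\,e_ie_i^\top\otimes\operatorname{diag}(\alpha,\beta)$ attain this bound.

At equality all $h_{i\sigma}=1$, and each $\nu_{i\sigma}$ lies in the kernel of one block. By (3), $\pm x_{i\sigma}$ then uses only the other block. Since $\langle x_{i\sigma},\nu_{i,-\sigma}\rangle\ne0$, the vector $\nu_{i,-\sigma}$ is not in the kernel of that block, so $x_{i,-\sigma}$ uses it too. The trace bound prevents one block from serving all four $\nu_{i\sigma}$. Thus every minimizer over $\mathbb S_D$ groups the points by $i$ rather than by $\sigma$. Its blocks have the orthogonal ranges $e_i\otimes\mathbb R^2$, so it lies in $\mathbb S_D^+$.

Now let $\hat d=2$ and $X_t\to X$. Minimizers $(D_t,C_t)$ over $\mathbb S_D$ exist by compactness. An optimal $D$ for $X$ is invertible, and comparison with $(D,D^{-1}X_t)$ shows that $(D_t,C_t)$ is bounded and that all its limit points are optimal for $X$. The pseudoinverse is continuous at matrices of full column rank, so $D_t\in\mathbb S_D^+$ for large $t$. Also, two points from different planes have nonzero coefficients in a common block for large $t$. This proves (a).

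(b) In a correct pair, some $v\ne0$ lies in the ranges of two blocks $l\ne j$. Then
$$\|D^{(l)\dagger}v\|=\|D^{(l)\dagger}D^{(j)}D^{(j)\dagger}v\|<\|D^{(j)\dagger}v\|.$$
Exchanging $l$ and $j$ gives a contradiction. ∎

## C Proof for Theorem 1

We choose a small absolute constant $\eta$, and then $K\ge1/\eta$ sufficiently large. Hidden constants depend on neither. Put $\xi=\eta\delta/\kappa$. Since $\Delta_*\ge\kappa$, condition (2) gives
$$\Delta\ge K\kappa,\qquad \xi d\ge\eta K,\qquad n_{\min}\xi^2\ge\eta^2Kkd\log d.\tag{4}$$
For an admissible tuple $A$, define
$$P_a=U_aU_a^\top,\qquad G_{aj}=U_a^\top P_jU_a,\qquad B_{aj}=U_a^\top A_jU_a,\qquad s_{aj}=d-\operatorname{tr}B_{aj}\ge0.$$
Note that $I-G_{aj}\succeq\delta I$ for $j\ne a$.

Let $\Gamma\succ0$, $r=(z^\top\Gamma^{-1}z)^{1/2}$ and $y\in\mathbb R^d$. The number $\langle z,y\rangle$ is at most $r(y^\top\Gamma y)^{1/2}$. By (3) it is also at most $\rho(U_az)\max_j(y^\top B_{aj}y)^{1/2}$. Taking the geometric mean of these bounds and applying the AM–GM inequality twice gives
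$$2r\,\rho(U_az)\ge4\langle z,y\rangle-y^\top\Gamma y-\max_jy^\top B_{aj}y.\tag{5}$$

### C.1 Two matrix lemmas

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. For symmetric $E$ put $\Psi(E)=\operatorname{tr}\psi(E)$. This function is even and convex, and $\Psi(2E)\le4\Psi(E)$. Hence $\Psi(E+E')\le2\Psi(E)+2\Psi(E')$. Moreover, $\Psi(E)\le\min\{\|E\|_F^2,2\|E\|_*\}$. Jensen's inequality gives $\Psi(U^\top EU)\le\Psi(E)$ when $U$ has orthonormal columns.

For admissible $B\in\mathbb R^{d\times d}$ and $\Gamma\succ0$ with $\operatorname{tr}\Gamma=d$, set $E=B-\Gamma$ and $S=B+\Gamma$. Since $2\Gamma=S-E$,
$$\ell_\Gamma(B):=4\operatorname{tr}(\Gamma S^{-1}\Gamma)-2d=(d-\operatorname{tr}B)+\operatorname{tr}(ES^{-1}E).\tag{6}$$

**Lemma 1.** *Suppose also that $\frac12I\preceq\Gamma\preceq2I$, and that $B=U^\top AU$ with $A$ admissible and $U^\top U=I$. Then*
$$\ell_\Gamma(B)\asymp d-\operatorname{tr}B+\Psi(B-\Gamma),\qquad \Psi(A-U\Gamma U^\top)\lesssim\ell_\Gamma(B).$$

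*Proof.* We have $S\preceq4(I+|E|)$. Since $E\succeq-2I$, we also have $I+|E|\preceq E+5I\preceq11S$. The first claim follows because $t^2/(1+|t|)\asymp\psi(t)$.

Let $Q=I-UU^\top$ and $\tau=\operatorname{tr}(QAQ)\le d-\operatorname{tr}B$. The diagonal blocks of $A-U\Gamma U^\top$ have $\Psi$-values $\Psi(E)$ and at most $2\tau$. By polar decomposition of $U^\top A^{1/2}$, the off-diagonal block is $U^\top AQ=B^{1/2}Z$ with $\|Z\|_F^2\le\tau$. Write $B^{1/2}=H_1+H_2$ with $H_2=(B^{1/2}-2I)_+$. Then $\|H_1\|_2\le2$ and
$$\|H_2\|_F^2\le\operatorname{tr}(B-4I)_+\le\operatorname{tr}(E-2I)_+\le\Psi(E).$$
So $\|H_1Z\|_F^2\le4\tau$ and $\|H_2Z\|_*\le\sqrt{\tau\Psi(E)}$, which proves the second claim. ∎

**Lemma 2.** *Let $E\in\mathbb R^{m\times m}$ be symmetric and $\epsilon=\Psi(E)+|\operatorname{tr}(U_j^\top EU_j)|$. For every $a$, including $a=j$,*
$$U_a^\top EU_a\preceq\tfrac14(I-G_{aj})+F+R,$$
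*where $F$ is symmetric and traceless, $\|F\|_2\le2$, $R\succeq0$, and $\|F\|_F^2+\operatorname{tr}R\lesssim\epsilon$.*

*Proof.* Split $E=Y+Z$, where $Y$ carries the eigenvalues in $[-1,1]$. Then $\|Y\|_F^2+\|Z\|_*\le\Psi(E)$. Choose an orthonormal basis $V$ of $\mathcal S_j$ with $U_a^\top V=G_{aj}^{1/2}$. The matrix $W=U_a-V$ satisfies $W^\top W=2(I-G_{aj}^{1/2})\preceq2(I-G_{aj})$. For all $y$,
$$y^\top(U_a^\top YU_a-V^\top YV)y=\langle Wy,Y(U_a+V)y\rangle\le\tfrac18\|Wy\|^2+2\|Y(U_a+V)y\|^2.$$
Since $|\operatorname{tr}(V^\top YV)|\le\epsilon$, we may take $F=(V^\top YV)^\circ$ and
$$R=U_a^\top|Z|U_a+2(U_a+V)^\top Y^2(U_a+V)+(\epsilon/d)I.\qquad∎$$

### C.2 What $k$ ellipsoids can save

For a tuple $B=(B_1,\dots,B_k)$ of admissible $d\times d$ matrices, define
$$f_B(z)=\max_y\Big\{4\langle z,y\rangle-\|y\|^2-\max_jy^\top B_jy\Big\}.$$

**Lemma 3.** *Let $s_j=d-\operatorname{tr}B_j$, and let $\ell$ be the minimum of $\ell_I$ on the convex hull of the $B_j$. For $z$ uniform on the unit sphere,*
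$$d\,\mathbb Ef_B(z)\ge2d+\frac\ell2-6\sum_{j=1}^k\min\Big\{1,\frac{81\|B_j-I\|_F^2}{s_j^2}\Big\},$$
*where a term with $s_j=0$ equals one.*

*Proof.* Let $\bar B$ attain $\ell$, put $L_0=2(I+\bar B)^{-1}$, and consider the concave functions
$$\Phi_j(L)=4\operatorname{tr}L-\operatorname{tr}\big(L(I+B_j)L\big)$$
of a symmetric matrix $L$. Optimality of $\bar B$ gives $\operatorname{tr}(L_0(B_j-\bar B)L_0)\le0$, so $\Phi_j(L_0)\ge2\operatorname{tr}L_0=2d+\ell$. Also $\Phi_j(I)=2d+s_j$. Hence $L=(I+L_0)/2$ satisfies $\|L\|_2\le3/2$ and
$$\Phi_j(L)\ge2d+\ell/2+s_j/2\quad\text{for all }j.\tag{7}$$

Let $g_1,\dots,g_T$ be independent $\mathcal N(0,I/T)$ vectors with sum $g$. Starting from $y_0=0$ and $N_{j,0}=0$, define
$$y_t=y_{t-1}+LQ_tg_t,\qquad N_{j,t}=N_{j,t-1}+2y_{t-1}^\top(B_j-I)LQ_tg_t.$$
Here $j$ is called *frozen* at step $t$ if $N_{j,t-1}\ge s_j/2$, and $Q_t$ projects onto the orthogonal complement of the vectors $L(B_j-I)y_{t-1}$ with $j$ frozen. Once $j$ is frozen, $N_{j,t}$ stays constant.

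Let $T\to\infty$ with everything else fixed. The fourth moments of $y_t$ are bounded, so each increment of $N_{j,t}$ has fourth moment $O(T^{-2})$. The largest increment therefore tends to zero in $L^1$, and $N_{j,T}\le s_j/2+o_{L^1}(1)$.

The sum $\sum_tg_t^\top Q_tLB_jLQ_tg_t$ differs from the sum of its conditional means by a martingale of variance $O(1/T)$. That sum of means is at most $\operatorname{tr}(LB_jL)$. Consequently, for all $j$,
$$y_T^\top B_jy_T\le2\sum_ty_{t-1}^\top LQ_tg_t+s_j/2+\operatorname{tr}(LB_jL)+o_{L^1}(1).$$
The first term on the right has mean zero and does not depend on $j$. Since $\mathbb Ey_ty_t^\top\preceq L^2$, inequality (7) yields
$$\mathbb E\Big[\|y_T\|^2+\max_jy_T^\top B_jy_T\Big]\le4\operatorname{tr}L-2d-\ell/2+o(1).$$
On the other hand,
$$\mathbb E\langle g,y_T\rangle=\frac1T\sum_t\mathbb E\operatorname{tr}(LQ_t)\ge\operatorname{tr}L-\frac32\sum_j\mathbb P(N_{j,T}\ge s_j/2).$$
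We have $\mathbb EN_{j,T}^2\le4\|L\|_2^4\|B_j-I\|_F^2$, so Chebyshev's inequality bounds each probability by the corresponding minimum in the statement. Finally, use $y_T$ in the definition of $f_B(g)$. Since $f_B$ is homogeneous of degree two, $\mathbb Ef_B(g)=d\,\mathbb Ef_B(z)$. ∎

### C.3 Properties of the sample

Let $\Sigma_a=(d/n_a)\sum_{i\in\mathcal C_a}z_iz_i^\top$.

**Lemma 4.** *With the probability stated in Theorem 1, the following hold for every $a$.*

*(i) $\|\Sigma_a-I\|_2\le\xi$.*

*(ii) $\sum_{i\in\mathcal C_a}(z_i^\top Hz_i)^2\le(n_a\xi/d)\|H\|_F^2$ for all symmetric traceless $H$.*

*(iii) $n_a^{-1}\sum_{i\in\mathcal C_a}f_B(z_i)\ge\mathbb Ef_B(z)-\xi$ for all admissible tuples $B$.*

*Proof.* Below, $c'$ is a positive absolute constant.

(i) The sub-Gaussian covariance bound [13, Theorem 4.6.1] gives
$$\mathbb P(\|\Sigma_a-I\|_2>t)\le2e^{-c'n_at^2}\quad\text{if }0<t\le1\text{ and }c'n_at^2\ge d.\tag{8}$$
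Take $t=\xi$.

(ii) We use the matrix Chernoff bound [14, Theorem 1.1]. If a sum of independent positive semidefinite $N\times N$ matrices of norm at most one has a mean of norm $\mu$, then its norm exceeds $t\ge6\mu$ with probability at most $N2^{-t}$. Apply this to the quadratic forms $H\mapsto(z_i^\top Hz_i)^2$ on symmetric traceless matrices. Here $N\le d^2$ and $\mu=2n_a/(d(d+2))$, and (4) permits $t=n_a\xi/d$.

(iii) The maximizer defining $f_B(z)$ has $\|y\|\le4\|z\|$. So on the unit ball $f_B$ is $16$-Lipschitz, and $|f_B-f_{B'}|\le16\max_j\|B_j-B_j'\|_F$. In this last metric the admissible tuples have a $d^{-2}$-net of size at most $(3d^3)^{kd^2}$. A centered $1$-Lipschitz function on the unit sphere has sub-Gaussian norm $O(d^{-1/2})$ [13, Theorem 5.1.4]. At each net point, a deviation of $\xi/2$ thus has probability at most $2e^{-c'n_ad\xi^2}$. By (4) we have $32d^{-2}\le\xi/2$, and the union bound over the net is at most $2e^{-c'n_ad\xi^2/2}$.

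The total failure probability is $O(kd^2)e^{-c'n_{\min}\xi/d}$. Since $k\le d$ and $n_{\min}\xi/d\ge\eta K\log d$, the prefactor can be absorbed. ∎

The rest of the proof is deterministic and assumes (i)–(iii).

### C.4 The candidate solution

Let $\Gamma_a$ minimize $\sum_{i\in\mathcal C_a}(z_i^\top\Gamma^{-1}z_i)^{1/2}$ over $\Gamma\succ0$ with $\operatorname{tr}\Gamma=d$. A minimizer exists because these $z_i$ span $\mathbb R^d$. Put $r_i=(z_i^\top\Gamma_a^{-1}z_i)^{1/2}$ and $\phi_a=\sum_{i\in\mathcal C_a}r_i$. Comparison with $\Gamma=I$ gives $\phi_a\le n_a$. The Lagrange condition reads
$$\sum_{i\in\mathcal C_a}z_iz_i^\top/r_i=(\phi_a/d)\,\Gamma_a^2.\tag{9}$$

Let $\chi$ be the condition number of $\Gamma_a$. The ratio of any two $r_i$ in the cluster is at most $\sqrt\chi$, so (9) and (i) give $\chi^2\le\sqrt\chi\,(1+\xi)/(1-\xi)$. Hence $\|\Gamma_a-I\|_2\le3\xi$ and $r_i\ge1/2$. For $j\ne a$ it follows that
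$$\|\Gamma_j^{1/2}U_j^\top U_a\Gamma_a^{-1/2}\|_2^2\le(1-\delta)\frac{1+3\xi}{1-3\xi}<1.\tag{10}$$
Thus the tuple $A_a^*=U_a\Gamma_aU_a^\top$ comes from a dictionary in $\mathbb S_D^+$ for every $\hat d\ge d$, and $\mathcal F(A^*)\le\sum_a\phi_a$.

Fix any admissible tuple $A$, of any ranks, with $\mathcal F(A)\le\sum_a\phi_a$. We show that it is a permutation of $A^*$.

### C.5 The tuple $A$ is close to $A^*$

For each $a$, choose a convex combination $M_a=\sum_j\lambda_{aj}A_j$ that minimizes $\ell_I(U_a^\top M_aU_a)$, and call the minimum $\ell_a$. Put
$$\mathcal L=\sum_a\ell_a,\qquad \Theta_a=\sum_j\min\{1,\|B_{aj}-I\|_F^2/s_{aj}^2\},$$
with the convention of Lemma 3. Combine (5) for $\Gamma=I$ with (iii), Lemma 3 and $\mathcal F(A)\le n$. This gives $\sum_an_a\ell_a\lesssim n(\max_a\Theta_a+d\xi)$, and therefore
$$\mathcal L\lesssim\kappa\max_a\Theta_a+\eta\Delta.\tag{11}$$

For $a\ne b$ we have $\|P_a+P_b\|_2\le1+\cos\theta\le2-\delta/2$, so $s_{aj}+s_{bj}\ge\Delta/2$. The sets $J_a=\{j:s_{aj}<\Delta/4\}$ are therefore disjoint. By (6),
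$$\sum_j\lambda_{aj}s_{aj}\le\ell_a,\qquad \beta_a:=\sum_{j\notin J_a}\lambda_{aj}\le4\ell_a/\Delta.\tag{12}$$
Call $a$ *good* if $\ell_a\le\Delta/8$. In that case $\beta_a\le1/2$ and $J_a\ne\emptyset$.

**Step 1: $\mathcal L\lesssim\eta\Delta$.** If $\Delta\ge Kk\kappa$, this follows from (11) and $\Theta_a\le k$. Otherwise (2) gives $\Delta^3\ge K^3\kappa d$, and we bound $\Theta_a$ more carefully.

At most $8\mathcal L/\Delta$ clusters are not good. As there are only $k$ blocks, at most that many good clusters $b$ have $|J_b|\ge2$. So all but at most $1+16\mathcal L/\Delta$ indices $j$ satisfy $J_b=\{j\}$ for some good $b\ne a$.

For such an index, $s_{aj}\ge\Delta/4$. Also $Y:=(1-\beta_b)B_{aj}$ satisfies $0\preceq Y\preceq I+E$, where $E=U_a^\top(M_b-P_b)U_a$. Lemma 1 gives $\Psi(E)\lesssim\ell_b$. By monotonicity of eigenvalues,
$$\begin{aligned}
\|(Y-I)_+\|_F^2&\le\|E\|_F^2\lesssim\ell_b+\ell_b^2,\\
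\|(I-Y)_+\|_F^2&\le\operatorname{tr}(I-Y)_+\le\operatorname{tr}(I-Y)+\|E\|_*\lesssim s_{aj}+\beta_bd+\sqrt{d\ell_b}+\ell_b.
\end{aligned}$$
Now use $B_{aj}-I=(Y-I+\beta_bI)/(1-\beta_b)$, the bound (12), and $\sqrt{d\ell_b}\le\Delta+d\ell_b/\Delta$. We obtain
$$\|B_{aj}-I\|_F^2\lesssim s_{aj}+d\ell_b/\Delta+\ell_b^2.$$
Dividing by $s_{aj}^2$, summing over $j$, and using $k\le\Delta$ gives
$$\Theta_a\lesssim1+\mathcal L\,(1/\Delta+d/\Delta^3).$$
Then (11) becomes $\mathcal L\lesssim\kappa+\mathcal L/K+\eta\Delta$, which proves Step 1.

All clusters are now good, so we may relabel the blocks to make $J_a=\{a\}$.

**Step 2: $\ell'_a:=\ell_I(B_{aa})\lesssim\ell_a$.** Apply Lemmas 1 and 2 to $A_j-P_j$ and take traces:
$$\operatorname{tr}(I-G_{aj})-s_{aj}\le\tfrac14\operatorname{tr}(I-G_{aj})+O(\ell'_j).$$
It follows that
$$\Psi(B_{aj}-I)\lesssim\operatorname{tr}(I-G_{aj})+\Psi(A_j-P_j)\lesssim s_{aj}+\ell'_j.$$
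Next, $s_{aa}\le2\ell_a$ by (12), and
$$(1-\beta_a)(B_{aa}-I)=(U_a^\top M_aU_a-I)-\sum_{j\ne a}\lambda_{aj}(B_{aj}-I).$$
Convexity of $\Psi$, Lemma 1 and (12) give
$$\ell'_a\lesssim\ell_a+\sum_{j\ne a}\lambda_{aj}(s_{aj}+\ell'_j)\lesssim\ell_a\big(1+\max_j\ell'_j/\Delta\big).$$
Maximizing over $a$ and using Step 1 shows that $\max_j\ell'_j\le\Delta$ for small $\eta$. This proves Step 2.

Put $\epsilon_a=\ell_{\Gamma_a}(B_{aa})$. Lemma 1 gives $\epsilon_a\lesssim\ell'_a+\|\Gamma_a-I\|_F^2\lesssim\ell_a+d\xi^2$. Hence
$$\epsilon:=\sum_a\epsilon_a\lesssim\eta\Delta.\tag{13}$$

### C.6 The tuple $A$ equals $A^*$

Fix $a$, and put $S=\Gamma_a+B_{aa}$ and $L=2S^{-1}$. Then $\|L\|_2\le4$. Taking $y=Lw$ in (5) and completing the square gives, for $i\in\mathcal C_a$,
$$2r_i\rho(x_i)\ge2z_i^\top Lz_i-\Omega(z_i),\tag{14}$$
where
$$\Omega(z)=\min_w\Big\{8\|w-z\|^2+\max_jw^\top L(B_{aj}-B_{aa})Lw\Big\}\ge0.$$
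By (9) and (6),
$$\sum_{i\in\mathcal C_a}z_i^\top Lz_i/r_i=\phi_a\Big(1+\frac{\epsilon_a}{2d}\Big).\tag{15}$$
It remains to bound $\Omega$, which measures the help that cluster $a$ receives from the other blocks.

**Step 1: a matrix bound.** Apply Lemmas 1 and 2 to $A_j-A_j^*$ for $j\ne a$, and to $A_a^*-A_a$. Call the resulting matrices $F_j,R_j$, and put $R=\sum_jR_j$. For $j\ne a$,
$$B_{aj}-B_{aa}\preceq-\tfrac34(I-G_{aj})+6\xi I+F_j+F_a+R\preceq-\tfrac\delta2I+F_j+F_a+R.$$
The symmetric matrix $N=L-\Gamma_a^{-1}=-S^{-1}(B_{aa}-\Gamma_a)\Gamma_a^{-1}$ has $\|N\|_F^2\lesssim\epsilon_a$ by (6). Moreover, $L^2\succeq\frac12\Gamma_a^{-2}-N^2\succeq\frac14I-N^2$. Since $F_j$ is traceless,
$$|\operatorname{tr}(LF_jL)|\le\|F_j\|_F\|L^2-I\|_F\lesssim\sqrt\epsilon\,(\sqrt\epsilon+\xi\sqrt d)\lesssim\eta\Delta.$$
Set $\tilde F_j=(LF_jL)^\circ$ and $\tilde R=LRL+N^2\succeq0$. For small $\eta$ and $j\ne a$,
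$$L(B_{aj}-B_{aa})L\preceq-\tfrac\delta{10}I+\tilde F_j+\tilde F_a+\tilde R,\tag{16}$$
where $\|\tilde F_j\|_2\lesssim1$ and $\sum_j\|\tilde F_j\|_F^2+\operatorname{tr}\tilde R\lesssim\epsilon$.

**Step 2: a pointwise bound.** Let $\mu=\delta/80$ and $H_j=(\tilde F_j+\tilde F_j^2)^\circ$, so that $\sum_j\|H_j\|_F^2\lesssim\epsilon$. For a unit vector $z$ we have $\|w\|^2\ge\frac12-\|w-z\|^2$. By (13), we also have
$$w^\top\tilde F_jw\le z^\top(\tilde F_j+\tilde F_j^2)z+O(\|w-z\|^2)\le z^\top H_jz+\mu/2+O(\|w-z\|^2).$$
By (16), for $j\ne a$ the form $w^\top L(B_{aj}-B_{aa})Lw$ is therefore at most
$$(z^\top H_jz-\mu)+(z^\top H_az-\mu)+(w^\top\tilde Rw-\mu)+O(\|w-z\|^2).$$
Since $x-\mu\le x^2/(4\mu)$ for all real $x$,
$$\Omega(z)\lesssim\frac1\mu\sum_j(z^\top H_jz)^2+\min_w\big\{\|w-z\|^2+(w^\top\tilde Rw-\mu)_+\big\}.$$
Write $x_+=\max_{0\le t\le1}tx$. By the minimax theorem, the last minimum equals
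$$\max_{0\le t\le1}\{z^\top V_tz-t\mu\},\qquad V_t=t\tilde R(I+t\tilde R)^{-1}.$$
Let $u\in\{1,\frac12,\frac14,\dots\}$ and $u/2<t\le u$. Then $V_t\preceq V_u$, and $\operatorname{tr}V_u/d\le u\mu/4$ by (13). So
$$z^\top V_tz-t\mu\le z^\top V_u^\circ z-u\mu/4\le(z^\top V_u^\circ z)^2/(u\mu).$$
Summing over all such $u$ gives
$$\mu\,\Omega(z)\lesssim\sum_j(z^\top H_jz)^2+\sum_u(z^\top V_u^\circ z)^2/u.$$

**Step 3: summation.** An eigenvalue $\gamma>0$ of $\tilde R$ contributes at most $\gamma\sum_u\min\{u\gamma,1/(u\gamma)\}\le4\gamma$ to $\sum_u\|V_u\|_F^2/u$. That sum is therefore $O(\epsilon)$, and (ii) yields
$$\sum_{i\in\mathcal C_a}\Omega(z_i)\lesssim\frac{n_a\xi\epsilon}{d\mu}\lesssim\frac{\eta\,n_a\epsilon}{\kappa d}.$$
Insert this and (15) into (14), and sum over $a$. Using $r_i\ge1/2$ and $n/\kappa=n_{\min}$, we get
$$\mathcal F(A)\ge\sum_a\phi_a+\Big(\frac14-O(\eta)\Big)\frac{n_{\min}\epsilon}d.$$
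For small $\eta$ this forces $\epsilon=0$ and $\mathcal F(A)=\sum_a\phi_a$. By Lemma 1, $A=A^*$. This proves (a) and the claim about column spaces.

Finally, for $i\in\mathcal C_a$ let $\nu_i=U_a\Gamma_a^{-1}z_i/r_i$. Then $\langle x_i,\nu_i\rangle=r_i$ and $\nu_i^\top A_a^*\nu_i=1$, while $\nu_i^\top A_j^*\nu_i<1$ for $j\ne a$ by (10). By (3), a representation of $x_i$ that uses a block $j\ne a$ costs more than $r_i$. Block $a$ alone achieves $r_i$, so every optimal solution is correct. ∎

## D Proof for Theorem 2

In each case we construct subspaces and an admissible tuple $A$ of ranks at most $d$ that satisfies the constraint $\mathbb S$, such that
$$\rho(x_i)\lesssim1,\qquad \mathbb E\mathcal F(A)\le n(1-c_0/d).\tag{17}$$
Here $c_0\in(0,1)$ is absolute. Neither $c_0$ nor the hidden constants depend on $c$, which is chosen small.

This suffices. Hoeffding's inequality and (8) show that, with the stated probability, $\mathcal F(A)\le n(1-c_0/(2d))$ and $\|\Sigma_a\|_2\le1+c_0/(2d)$ for all $a$. A correct pair represents cluster $a$ by a single admissible block $A'$. By (3) and Jensen's inequality, its cost on that cluster, in the normalization of $\mathcal F$, is at least
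$$\sum_{i\in\mathcal C_a}(x_i^\top A'x_i)^{-1/2}\ge n_a\|\Sigma_a\|_2^{-1/2}\ge n_a\Big(1-\frac{c_0}{4d}\Big).$$

All our subspaces have the form $Y\otimes v$, with a *base* $Y$ of dimension $d$ and a unit vector $v$. Assumption 1 holds if the vectors of different clusters satisfy $|\langle v,v'\rangle|\le\cos\theta$.

### D.1 Case (a)

Let cluster $k$ be a smallest one. Let $b_0,\dots,b_{k-1}$ be orthonormal and put $\tau=\sqrt{2\delta}$. Take $\mathcal S_a=\mathbb R^d\otimes v_a$, where
$$v_a=\sqrt{1-\tau^2}\,b_0+\tau b_a\quad(a<k),\qquad v_k=\frac{v_1+v_2}{2\cos\theta}.$$
These are unit vectors whose inner products are $\cos2\theta$, $\cos\theta$ or $\cos2\theta/\cos\theta$, all in $[0,\cos\theta]$. With $E=e_1e_1^\top$, set
$$A_k=d\,E\otimes b_0b_0^\top,\qquad A_a=\tau E\otimes b_ab_a^\top+\frac{d-\tau}{d-1}(I-E)\otimes v_av_a^\top\quad(a<k).$$
The norms in the definition of $\mathbb S_D^+$ equal $0$ or $\cos2\theta$, so that constraint holds.

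For $a<k$ and unit $z$ with first coordinate $\zeta$, blocks $k$ and $a$ give
$$\rho(z\otimes v_a)\le q(z):=\frac{|\zeta|}{\sqrt d}+\Big(\tau\zeta^2+\frac{d-1}{d-\tau}(1-\zeta^2)\Big)^{1/2}\le2.$$
A standard Gaussian vector in $\mathbb R^d$ has mean norm at least $d/\sqrt{d+1}$. Hence $\sqrt d\,\mathbb E|\zeta|\le\sqrt{3/\pi}<0.98$. By Jensen's inequality, the second term of $q$ has mean at most $((1-1/d)^2+3\tau/d)^{1/2}\le1-(1-3\tau)/d$. So $\mathbb Eq\le1-0.01/d$ for small $c$.

Sublinearity gives $\rho(z\otimes v_k)\le q(z)/\cos\theta\le(1+\delta)q(z)$. Therefore $\mathbb E\mathcal F(A)\le n(1-0.01/d)(1+\delta/\kappa)$. Since $\delta/\kappa\le c/d$, this proves (17).

### D.2 Mixing blocks

For a subspace $Y$ with orthogonal projector $P_Y$, put $\Pi(Y)=(d/\dim Y)P_Y$.

**Lemma 5.** *Let $M=\sum_bw_b\Pi(Y_b)$ be a convex combination, and let $z$ lie in its range. Suppose that, for each $b$, the vector $v$ is a nonnegative combination of total weight at most $\sigma_b$ of unit vectors $v'$ for which $\Pi(Y_b\otimes v')$ is a block. Then*
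$$\rho(z\otimes v)^2\le\Big(\sum_bw_b\sigma_b^2\Big)z^\top M^\dagger z.$$

*Proof.* With $\nu=M^\dagger z$ we have $z\otimes v=\sum_bw_b(\Pi(Y_b)\nu)\otimes v$. Sublinearity gives $\rho(z\otimes v)\le\sum_bw_b\sigma_b(\nu^\top\Pi(Y_b)\nu)^{1/2}$. Apply the Cauchy–Schwarz inequality. ∎

The next two constructions use the base space $T\oplus V_0=\mathbb R^d\oplus\mathbb R^r$ and subspaces $R_1,\dots,R_p\subset T$ of dimension $d-r$. There are three types of clusters.

- Type I clusters have base $T$ and hold at least half of the points.
- A type II cluster has the form $(R_j\oplus V_0)\otimes v$ and owns the block $\Pi(R_j\otimes v)$. These blocks also help the type I clusters.
- Type III clusters have base $T$ and own no block. This frees a few blocks for common use.

### D.3 Case (b)

By (a) we may assume $k\ge16$. Put $p=\lfloor k/8\rfloor$, $u=\lceil d^{3/4}\rceil$ and $r=pu\le d/4$. Choose mutually orthogonal $u$-dimensional subspaces $X_j,Y_j\subset T$ for $j\in[p]$. Let $V=\bigoplus_jY_j$, and let $R$ be its orthogonal complement in $T$. Obtain $R_j$ from $R$ by rotating $X_j$ towards $Y_j$ through the angle $\alpha$ with $\sin^2\alpha=r/d$.

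Let $v_l=(\cos l\theta,\sin l\theta)$ for $l\in[k]$. The hypotheses give $k^2\delta\le c$, so $k\theta$ is small. Assign the positions $l$ as follows.

- Positions $j$ and $k+1-j$, for $j\in[p]$, are of type II with base $R_j\oplus V_0$.
- Positions $p+2,p+4,p+6,p+8$ are of type III and receive four clusters of size $n_{\min}$.
- The other $k-2p-4\ge k/2$ positions are of type I. They receive the largest clusters and own the blocks $\Pi(R\otimes v_l)$.

The four common blocks are $\Pi(V\otimes v_l)$ and $\Pi(V_0\otimes v_l)$ for $l\in\{1,k\}$.

Two blocks of equal rank have different vectors $v_l$ or orthogonal bases, so they satisfy the constraint in $\mathbb S_D^+$. For two blocks of different ranks, the relevant norm is at most $\sqrt{(d-r)/r}\,\sin\alpha<1$. Thus the tuple satisfies $\mathbb S_D^+$.

Consider a type I point $z\otimes v_l$. The matrix $\Pi(R_j)-\Pi(R)$ is supported on $X_j\oplus Y_j$. Its eigenvalues there are $\pm h$, each with multiplicity $u$, where $h=d\sin\alpha/(d-r)$. Let $a_j$ and $b_j$ be the squared norms of the components of $z$ in the positive and negative eigenspaces. Set
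$$t=\frac1{4\sqrt u},\qquad \lambda_j=\frac th\,\mathbb 1(a_j>b_j)\le d^{-1/4}.$$
In Lemma 5, give weight $\lambda_j$ to $R_j$, weight $r/d$ to $V$, and the remaining weight to $R$. Then $M=P_T+\sum_j\lambda_j(\Pi(R_j)-\Pi(R))$, and
$$z^\top M^\dagger z=1+\sum_j\mathbb 1(a_j>b_j)\frac{t^2(a_j+b_j)-t(a_j-b_j)}{1-t^2}\le\frac43.$$
We have $d\,\mathbb E(a_j+b_j)=2u$. For independent standard Gaussian vectors $g,g'\in\mathbb R^u$, we also have $d\,\mathbb E|a_j-b_j|=2\mathbb E|\langle g,g'\rangle|\ge\sqrt u$. By symmetry between $a_j$ and $b_j$,
$$\mathbb Ez^\top M^\dagger z\le1-\frac p{16d}.$$

If $l'\le l\le l''$, then $v_l$ is a nonnegative combination of $v_{l'}$ and $v_{l''}$ of total weight at most $1/\cos k\theta$. The weight outside $R$ is at most $kd^{-1/4}\le1/(k^2\kappa)$. So the prefactor in Lemma 5 is at most
$$1+\frac{\tan^2k\theta}{k^2\kappa}=1+O(ck/d).$$
Type I points therefore have $\mathbb E\rho\le1-p/(32d)+O(ck/d)$, which is below one for small $c$.

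For a type II point, give weights $1-r/d$ and $r/d$ to $R_j$ and $V_0$. Then $M$ is the projector onto its base, so $\rho\le1+O(ck/d)$. For a type III point, $v_l=(v_{l-1}+v_{l+1})/(2\cos\theta)$ with both neighbors of type I, so $\mathbb E\rho\le1+\delta$. Since $p\ge k/16$ and $n_{\min}\delta\le cnk/d$,
$$\mathbb E\mathcal F(A)\le n\Big(1-\frac k{1024d}+O(ck/d)\Big).$$
This proves (17).

### D.4 Case (c)

If $k$ is bounded by an absolute constant, or if $d<k^2$, then $\Delta_*\lesssim k$ and (a) applies. So let $k$ be large and $d\ge k^2$. Put
$$\Delta_0=\min\{k^2,(kd)^{1/3}\},\quad s=\lceil\log_2k\rceil,\quad p=\Big\lfloor\frac k{4(s+1)}\Big\rfloor,\quad r=\lfloor\Delta_0^2/2\rfloor.$$
Then $k\le\Delta_0\le\sqrt d$ and $\Delta\lesssim c\Delta_0/s^3$.

**The bases.** Draw the $R_j$ independently and uniformly among the coordinate subspaces of $T$ of dimension $d-r$, and put $H_j=\Pi(R_j)-I$ on $T$. Each $H_j\succeq-I$ is diagonal and traceless, with $r\le\|H_j\|_F^2\le2r$. Its diagonal entries have mean zero, variance at most $2r/d$, and pairwise correlation $-1/(d-1)$. For $j\ne l$ and an independent standard Gaussian vector $g$, this gives $\mathbb E(g^\top H_jH_lg)^2\lesssim r^2/d$. As $p\le\sqrt d$, we can fix the $R_j$ so that
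$$\sum_{j,l}\mathbb E_g|g^\top H_jH_lg|\lesssim pr+p^2r/\sqrt d\lesssim pr.$$
The centered variable $g^\top H_jg$ has variance of order $r$ and fourth moment $O(r^2)$. Hölder's inequality then gives $\mathbb E(g^\top H_jg)_+\gtrsim\sqrt r$.

Let $\lambda_j=c_1r^{-1/2}\,\mathbb 1(z^\top H_jz>0)$ and $H=\sum_j\lambda_jH_j$, where $c_1$ is a small absolute constant. Then $\sum_j\lambda_j\le1/2$, so $(I+H)^{-1}\preceq I-H+2H^2$. We have $\mathbb Ez^\top Hz\gtrsim c_1p/d$ and $\mathbb Ez^\top H^2z\lesssim c_1^2p/d$. Hence, for an absolute $c_2>0$,
$$\mathbb Ez^\top(I+H)^{-1}z\le1-c_2p/d.\tag{18}$$

**The vectors.** For a label $q\in\mathbb R^s$, let $v(q)$ be the unit vector along $(1,4\sqrt\delta\,q)$. Let $o_0=(-2,\dots,-2)$ and $o_l=o_0+4se_l$ for $l\in[s]$. The convex hull of these points contains $[-1,1]^s$. Fix distinct $q_1,\dots,q_p\in\{0,1\}^s$, and assign labels as follows.

- The $p(s+1)$ type II clusters have labels $o_l+q_j$ and bases $R_j\oplus V_0$, for $j\in[p]$ and $0\le l\le s$.
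- The $k-(p+1)(s+1)\ge k/2$ type I clusters have distinct labels $q\in\{0,1\}^s$, one of which is $0$. They own the blocks $\Pi(T\otimes v(q))$.
- The $s+1$ type III clusters have labels $q/2$, for distinct nonzero type I labels $q$.

The $s+1$ common blocks are $\Pi(V_0\otimes v(2o_l))$.

All labels have norm $O(s)$, and $s^2\delta\lesssim c$. Distinct cluster labels are at least $1/2$ apart, so the squared sine of the angle between their vectors is at least
$$\frac{16\delta\|q-q'\|^2}{(1+16\delta\|q\|^2)(1+16\delta\|q'\|^2)}\ge\delta.$$
If $q$ is a convex combination of labels of norm at most $\varrho$, then $v(q)$ is a nonnegative combination of their vectors of total weight at most $(1+16\delta\varrho^2)^{1/2}$.

**The cost.** For every $j$, each type I label lies in the convex hull of the points $o_l+q_j$. Apply Lemma 5 with weight $\lambda_j$ on $R_j$ and the remaining weight on $T$, so that $M=I+H$. By (18),
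$$\mathbb E\rho\le1-\frac{c_2p}{2d}+O\Big(\frac{ps^2\delta}{\Delta_0}\Big)\le1-\frac{c_2p}{2d}+O(cp/d).$$
A type II label lies in the convex hull of the points $2o_l$. Weights $1-r/d$ and $r/d$ on $R_j$ and $V_0$ give $\rho\le1+O(rs^2\delta/d)$. This is $1+O(cp/d)$ because $\Delta_0^3\le kd$.

A type III label is the midpoint of two type I labels of norm at most $\sqrt s$, so $\mathbb E\rho\le1+O(s\delta)$. These points form a fraction $(s+1)/k$ of the data. They add $O(s^2\delta/k)$ to the average cost, which is $O(cp/d)$ because $\Delta_0\le k^2$.

All costs are bounded, and altogether
$$\mathbb E\mathcal F(A)\le n\Big(1-\frac{c_2p}{4d}+O(cp/d)\Big).$$
This proves (17) for small $c$. ∎
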